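# LOWER BOUNDS FOR THIN PLATE SMOOTHING SPLINES, AND A CHARACTERIZATION OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $u$ is observed with noise at $n$ quasi-uniform points of a bounded, connected Lipschitz region $\Omega\subset R^d$, $d\ge2$, and is estimated by the thin plate smoothing spline of order $m>d/2$. Wahba (1979) argued that, with the best smoothing parameter, the expected integrated squared error is

$$O(n^{-4m/(4m+d)})$$

when $u$ is a volume potential of a certain kind. We show how the shape of $\Omega$ limits the polynomials and analytic functions that attain this rate.

No polynomial of degree $k$ with $m\le k<3m$ attains it. For each $k\ge3m$, the polynomials of degree at most $k$ that attain it form a space of dimension at most $\binom{k-2m+d}{d}$, with equality if and only if $\Omega$ is an ellipsoid.

Now let the boundary be $C^\infty$, and exclude polynomials of degree less than $m$. Then the error has exact order

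$$n^{-(2m+1)/(2m+1+d)}$$

for every harmonic function that is smooth up to the boundary. If the boundary is also connected and has an open piece that is nowhere analytic, the same holds for every function analytic in a neighborhood of $\Omega$.

## 1. Introduction

Suppose that we observe

$$z_i=u(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with uncorrelated errors of mean zero and variance $\sigma^2>0$. The $t_i$ lie in a *region* $\Omega$, meaning the closure of a bounded, connected open subset of $R^d$ with Lipschitz boundary. We call the region *smooth* if its boundary is $C^\infty$. Throughout, $d\ge2$ and $m>d/2$.

Let $X$ be the space of functions on $R^d$ whose derivatives of order $m$ are square integrable, and put

$$J(v)=\sum_{i_1,\dots,i_m=1}^d\int_{R^d}(\partial_{i_1}\cdots\partial_{i_m}v)^2dx .$$

The estimate $u_{n,m,\lambda}$ minimizes $n^{-1}\sum(v(t_i)-z_i)^2+\lambda J(v)$ over $X$; see Duchon (1977). We write $P_k$ for the polynomials of degree at most $k$, and set $N_k=\dim P_k$ (zero if $k<0$) and $M=N_{m-1}$. The fundamental solution $E_m$ of $(-\Delta)^m$ is a multiple of $|x|^{2m-d}$ for odd $d$, and of $|x|^{2m-d}\log|x|$ for even $d$.

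The designs are assumed quasi-uniform. That is, with $\delta=n^{-1/d}$ and fixed positive $c,C$,

$$\min_{i\ne j}|t_i-t_j|\ge c\delta,\qquad \max_{t\in\Omega}\min_i|t-t_i|\le C\delta .\tag{1.2}$$

The error is measured by

$$R(\lambda)=\frac1{|\Omega|}\int_\Omega(u_{n,m,\lambda}-u)^2dt,\qquad R_n^*(u)=\inf_{\lambda>0}ER(\lambda).$$

Wahba (1979) conjectured that $R_n^*(u)=O(n^{-2m/(2m+d)})$ for $u\in H^m(\Omega)$, and Utreras (1988) proved this for quasi-uniform designs. She also conjectured the *fast rate* $O(n^{-4m/(4m+d)})$ for

$$u=E_m*(\rho1_\Omega)+p,\qquad p\in P_{m-1},\quad \rho\perp P_{m-1}\text{ in }L_2(\Omega),\tag{1.3}$$

with $\rho$ piecewise continuous. She remarked that (1.3) leaves out harmonic functions, apart from polynomials of low degree.

Boundary effects of this kind have since been studied extensively. Rice and Rosenblatt (1983) treated one dimension. For interpolation, Johnson (1998, 2001) showed that the $L_2$ order for general smooth functions is $m+\frac12$, and Hangelbroek (2018) described the obstruction by boundary layer potentials. Saturation and converse theorems, in terms of the range of an integral operator, appear in Groetsch (1984), Li, Zhang and Lin (2023), and Wenzel (2026). For $d\ge2$ the resulting conditions on $u$ are nonlocal. We ask which functions of the most familiar kinds can satisfy them, and on which regions.

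Put

$$s_r=m+r+\tfrac12\quad(0\le r<m),\qquad s_m=2m,\qquad a_r=\frac{2s_r}{2s_r+d}.$$

The fast rate is $n^{-a_m}$. For $m=d=2$ the exponents $a_r$ are $5/7$, $7/9$ and $4/5$. We prove the following.

i) Let $\Omega$ be smooth and $u\in C^\infty(\Omega)\setminus P_{m-1}$. If $\Delta^qu\in P_{m-1}$, where $1\le q\le m$, then $R_n^*(u)\ge cn^{-a_{q-1}}$.

ii) For $k\ge3m$, the polynomials in $P_k$ with the fast rate form a space of dimension at most $N_{k-2m}$. Equality for a single such $k$ characterizes ellipsoids. On smooth regions there is a corresponding theorem for each intermediate rate.

iii) The ratio of this dimension to $N_k$ tends to one if $\partial\Omega$ lies in an algebraic hypersurface. Otherwise its upper limit is at most $1/(m+1)$.

iv) Let $\Omega$ be smooth with connected boundary. If one function analytic near $\Omega$, and not in $P_{m-1}$, is estimated faster than $n^{-a_0}$, then a dense open subset of $\partial\Omega$ is analytic.

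The main result is ii). That ellipsoids give equality rests on the classical theorem of Ferrers (1877) on polynomial densities. The classical converse assumes that the Newtonian potential of the *constant* density is quadratic; see Dive (1931), DiBenedetto and Friedman (1986), and the survey of Khavinson and Lundberg (2014). The closest recent result we know is Theorem 5.1 of *Geometric Analysis on Spaces of Harmonic Fields* (2027). It recovers that quadratic potential from the invariance of harmonic polynomial fields up to one given degree. In our problem the constant density is forbidden by the moment conditions in (1.3), and $\Delta^m$ has no maximum principle. We instead use an energy identity to force a Rodrigues formula, from which the shape can be read off.

For iv) we use the hodograph method of Kinderlehrer, Nirenberg and Spruck (1978, 1979). Cakoni and Vogelius (2023) made a similar use of free boundary regularity in scattering theory. The proofs are in section 2.

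## 2. Proofs, examples

Constants may depend on $u$ but not on $n$ or $\lambda$, and $n$ is large. We write $f\asymp g$ when $f/g$ lies between positive constants. Let $\|v\|$ be the $L_2(\Omega)$ norm, and let $(v,w)_n=n^{-1}\sum v(t_i)w(t_i)$, with norm $\|v\|_n$. The bilinear form of $J$ is $J(v,w)$.

For $u\in H^m(\Omega)$, let $\tilde u\in X$ be the extension of $u$ with least $J$. Let $\mathcal T$ be the space of distributions in $H^{-m}(R^d)$ that are supported in $\Omega$ and annihilate $P_{m-1}$. Since the boundary is Lipschitz, an $H^m$ function vanishing on $\Omega$ is a limit of smooth functions vanishing near $\Omega$. Each $T\in\mathcal T$ therefore defines a bounded functional on $H^m(\Omega)$.

The first two lemmas are of a familiar kind, in view of the work cited above. We prove them in the form needed here.

**Lemma 1.** *For $u\in H^m(\Omega)$ there is exactly one $T_u\in\mathcal T$ such that $u-E_m*T_u$ agrees on $\Omega$ with an element of $P_{m-1}$. It is $T_u=(-\Delta)^m\tilde u$, and $J(\tilde u,v)=\langle T_u,v\rangle$ for $v\in X$. Moreover:*

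*(a) $\langle T_u,u\rangle\ge0$, with equality only if $T_u=0$, that is, $u\in P_{m-1}$.*

*(b) If $T_u\in H^{r-m}(R^d)$ and $|\gamma|\le r$, then $T_{\partial^\gamma u}=\partial^\gamma T_u$.*

**Proof.** Let $T\in\mathcal T$. Elliptic regularity puts $E_m*T$ in $H^m_{loc}$, and the vanishing moments make its derivatives of order $m$ decay like $|x|^{-d}$. Thus $E_m*T\in X$. The identity

$$J(E_m*T,v)=\langle T,v\rangle\tag{2.1}$$

holds for $v\in C_c^\infty$. It extends to $X$, because $C_c^\infty$ is dense for the seminorm $J^{1/2}$ and, by Poincaré's inequality, both sides are continuous in that seminorm. If $E_m*T\in P_{m-1}$ on $\Omega$, taking $v=E_m*T$ gives $T=0$. This proves uniqueness.

By minimality, $J(\tilde u,v)=0$ whenever $v$ vanishes on $\Omega$. Hence $T=(-\Delta)^m\tilde u$ is supported in $\Omega$. For a cutoff $\chi$ equal to one near $\Omega$, we have $J(\tilde u,v)=J(\tilde u,\chi v)=\langle T,v\rangle$ for all $v\in X$. So $T\in\mathcal T$, and (2.1) gives $\tilde u-E_m*T\in P_{m-1}$.

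Taking $v=\tilde u$ gives (a). In (b), $\partial^\gamma T_u$ belongs to $\mathcal T$ and has the required potential, so uniqueness applies. ∎

Let $r(u)$ be the largest $r\in\{0,\dots,m\}$ such that $T_u\in H^{r-m}(R^d)$, or equivalently $\tilde u\in H^{m+r}_{loc}$. Thus $r(u)=m$ means that (1.3) holds with $\rho\in L_2$.

**Lemma 2.** *(a) On any region, $u\in H^m(\Omega)$ has the fast rate if and only if $r(u)=m$.*

*(b) If $\Omega$ is smooth and $u\in C^\infty(\Omega)\setminus P_{m-1}$, then $R_n^*(u)\asymp n^{-a_{r(u)}}$.*

**Proof.** Let $A(\lambda)$ be the symmetric matrix taking the data to the fitted values. We use two results of Utreras (1988), valid on Lipschitz regions under (1.2). First,

$$\|v\|^2\le C(\|v\|_n^2+\delta^{2m}J(v)),\qquad v\in X.\tag{2.2}$$

Second, $A(\lambda)$ has $M$ eigenvalues equal to one, and the others are $(1+\lambda\mu_\nu)^{-1}$ with $\mu_\nu\asymp\nu^{2m/d}$ for $M<\nu\le n$.

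Sobolev's inequality on disjoint cones of height $\theta\delta$ with vertices $t_i$ also gives, for all sufficiently small $\theta$,

$$\|v\|_n^2\le C\theta^{-d}(\|v\|^2+(\theta\delta)^{2m}J(v)).\tag{2.3}$$

If $v$ is a least energy interpolant on the design, comparison with a sum of disjoint bumps gives $J(v)\le C\delta^{-2m}\|v\|_n^2$. Since $2m>d$, (2.2) and (2.3) then give $\|v\|\asymp\|v\|_n$. The estimate is such a function, and so is the interpolant $Iu$ of $u$. By (2.2), $\|u-Iu\|^2\le C\delta^{2m}=o(1/n)$. It follows that, uniformly in $\lambda$,

$$ER(\lambda)\asymp b^2(\lambda)+V(\lambda),\qquad b(\lambda)=\|e\|_n,\quad V(\lambda)=\frac{\sigma^2}{n}\operatorname{Trace}A^2(\lambda)\ge\frac{\sigma^2M}{n}.$$

Here $e$ is $\tilde u$ minus the smoothing spline fitted to noiseless data. By the form of the eigenvalues, $b$ is nondecreasing, $V$ is nonincreasing, and

$$V(h^{2m})\asymp n^{-1}h^{-d},\qquad\delta\le h\le1.\tag{2.4}$$

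The Euler equation for the noiseless fit is

$$(e,v)_n+\lambda J(e,v)=\lambda\langle T_u,v\rangle,\qquad v\in X.\tag{2.5}$$

Put $|v|_h^2=\|v\|^2+h^{2m}J(v)$ and $\kappa(h)=\sup_{v\ne0}|\langle T_u,v\rangle|/|v|_h$. When $\lambda=h^{2m}$ and $h\ge\delta$, the inner product on the left of (2.5) has a norm equivalent to $|\cdot|_h$, by (2.2) and (2.3). Since $e$ represents $\lambda T_u$ in that inner product,

$$b(\lambda)\le C|e|_h,\qquad |e|_h\asymp\lambda\kappa(h),\qquad\langle T_u,e\rangle\asymp\lambda\kappa(h)^2.\tag{2.6}$$

*Part (a).* If $T_u\in L_2$, then $\kappa$ is bounded, and $h=n^{-1/(4m+d)}$ gives the fast rate.

Conversely, assume the fast rate. By (2.4) and monotonicity, nearly optimal parameters are at least $\lambda_n=cn^{-2m/(4m+d)}$ for a small $c$. Hence $b(\lambda_n)\le C\lambda_n$. Take $\lambda=\lambda_n$. From (2.5),

$$J(e)\le\langle T_u,e\rangle=J(\tilde u,e),$$

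so $J(e)$ is bounded, and $\|e\|\to0$ by (2.2). Thus $e\to0$ weakly in $H^m(\Omega)$, and the same inequality gives $J(e)\to0$. Divide (2.5) by $\lambda_n$ and let $n\to\infty$, using (2.3). We obtain $|\langle T_u,v\rangle|\le C\|v\|$ for all $v\in C_c^\infty$, so $T_u\in L_2$.

*Part (b).* Put $s=s_{r(u)}$. We claim that

$$\kappa(h)\asymp h^{s-2m}\qquad(h\to0).\tag{2.7}$$

Outside $\Omega$, the function $\tilde u$ solves $\Delta^m\tilde u=0$ with smooth Dirichlet data. By elliptic boundary regularity it is smooth up to $\partial\Omega$ from that side. Integrating $J(\tilde u,v)$ by parts on both sides, and then along the boundary, gives

$$\langle T_u,v\rangle=\int_\Omega v\,(-\Delta)^mu+\sum_{j=0}^{m-1}\int_{\partial\Omega}g_j\,\partial_\nu^jv ,$$

where $\nu$ is the unit normal and the $g_j$ are smooth. If all $g_j$ vanish, then $0\ne T_u\in L_2$ and (2.7) is clear.

Otherwise let $l$ be the largest index with $g_l\not\equiv0$. The trace and interpolation inequalities give

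$$\|\partial_\nu^jv\|_{L_2(\partial\Omega)}\le C\|v\|_{H^j(\Omega)}^{1/2}\|v\|_{H^{j+1}(\Omega)}^{1/2}\le Ch^{-j-1/2}|v|_h .$$

Hence $T_u\in H^{-l-1}$ and $\kappa(h)\le Ch^{-l-1/2}$. In normal coordinates $x=y+t\nu(y)$, take $v_h=g_l(y)t^l\chi(t/h)$, with $\chi$ a cutoff equal to one near zero. Then

$$\langle T_u,v_h\rangle\to l!\int_{\partial\Omega}g_l^2>0,\qquad\|v_h\|_{H^i(R^d)}\le Ch^{l+1/2-i}\quad(0\le i\le m).$$

So $T_u\notin H^{-l}$ and $\kappa(h)\ge ch^{-l-1/2}$. Thus $r(u)=m-l-1$, and (2.7) follows.

Now take $h=n^{-1/(2s+d)}$ and $\lambda=h^{2m}$. By (2.6), $b(\lambda)\le Ch^s$. For fixed $\theta\in(0,1)$ we eventually have $\theta h\ge\delta$. Then (2.2), (2.6) and (2.7) give

$$c\lambda\kappa(h)^2\le\kappa(\theta h)|e|_{\theta h}\le C\theta^{s-2m}\kappa(h)\big(b(\lambda)+\theta^m\lambda\kappa(h)\big),$$

with constants independent of $\theta$. As $s>m$, the last term can be absorbed by taking $\theta$ small. Hence $b^2(\lambda)\asymp h^{2s}\asymp V(\lambda)$. By monotonicity, no other parameter makes $b^2+V$ smaller than $\min\{b^2(\lambda),V(\lambda)\}$. ∎

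**Lemma 3.** *Let $u\in C^\infty(R^d)$ and $1\le r\le r(u)$. Then $\langle T_u,(-\Delta)^ru\rangle>0$, unless $u\in P_{m-1}$ on $\Omega$.*

**Proof.** For $I=(i_1,\dots,i_r)$ write $\partial_I=\partial_{i_1}\cdots\partial_{i_r}$. By Lemma 1(b),

$$\langle T_u,(-\Delta)^ru\rangle=\sum_I\langle\partial_IT_u,\partial_Iu\rangle=\sum_I\langle T_{\partial_Iu},\partial_Iu\rangle .$$

By Lemma 1(a), the sum is positive unless every $\partial_IT_u$ is zero. In that case $T_u$ is a compactly supported polynomial, hence zero. ∎

**Theorem 1.** *Let $\Omega$ be smooth and $u\in C^\infty(\Omega)\setminus P_{m-1}$. If $\Delta^qu\in P_{m-1}$ on $\Omega$, where $1\le q\le m$, then*

$$R_n^*(u)\ge c\,n^{-(2m+2q-1)/(2m+2q-1+d)}.$$

*For $q=1$, and in particular for harmonic $u$, this is the exact order. For a polynomial of degree $k\ge m$, we have $R_n^*(u)\ge cn^{-a_r}$ with $r=\min\{m,\lfloor(k-m)/2\rfloor\}$.*

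**Proof.** Extend $u$ smoothly to $R^d$. Since $\langle T_u,\Delta^qu\rangle=0$, Lemma 3 gives $r(u)\le q-1$. Now apply Lemma 2(b). For a polynomial of degree $k<3m$, take $q=\lfloor(k-m)/2\rfloor+1$. For $k\ge3m$, use $r(u)\le m$. ∎

We next count the polynomials that attain each rate. An *ellipsoid* is a region $\{Q\ge0\}$, where $Q$ is a quadratic polynomial with negative definite leading part. A polynomial *vanishes to order $\ell$* on a set if its derivatives of order less than $\ell$ vanish there. A *cavity* of $\Omega$ is a bounded component of its complement, and $\hat\Omega$ is $\Omega$ with its cavities filled in.

**Lemma 4.** *(a) Let $\ell\ge1$. If $0\ne\Phi\in P_{2\ell}$ vanishes to order $\ell$ on the boundary of a region $K$, then $K$ is an ellipsoid $\{Q\ge0\}$ and $\Phi$ is a constant multiple of $Q^\ell$.*

*(b) If $K$ is an ellipsoid and $p\in P_j$, then $E_m*(p1_K)$ agrees on $K$ with an element of $P_{j+2m}$.*

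**Proof.** (a) We may assume that $0$ is interior to $K$ and that $\Phi(0)=1$. For $x\ne0$, the line $t\mapsto tx$ meets $\partial K$ at some $t_-<0<t_+$. Counting zeros gives

$$\Phi(tx)=\big[(1-t/t_-)(1-t/t_+)\big]^\ell ,$$

and the line meets $\partial K$ nowhere else. Let $Q$ be the second degree Taylor polynomial of $\Phi^{1/\ell}$ at $0$. The expression in brackets must be $Q(tx)$, and its leading coefficient $1/(t_-t_+)$ is negative. This proves (a).

(b) This is Ferrers' theorem for the kernel $E_m$, and we use the classical argument with chords. For $|\alpha|=2m-1$, the function $\partial^\alpha E_m$ is odd and homogeneous of degree $1-d$. Let $x$ be interior to $K=\{Q\ge0\}$, and let $t_\pm$ be the roots of $Q(x+t\omega)=0$. Use polar coordinates about $x$ and pair $\omega$ with $-\omega$. This gives

$$\partial^\alpha E_m*(p1_K)(x)=\frac12\int_{|\omega|=1}(\partial^\alpha E_m)(-\omega)\Big(\int_0^{t_+}+\int_0^{t_-}\Big)p(x+t\omega)\,dt\,d\omega .$$

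The sum $t_++t_-$ is affine in $x$ and the product $t_+t_-$ is quadratic. So $t_+^i+t_-^i$ is a polynomial in $x$ of degree at most $i$. The right side therefore lies in $P_{j+1}$, which proves (b). ∎

**Theorem 2.** *Let $1\le r\le m$, and assume that $\Omega$ is smooth if $r<m$. Then*

$$F_{k,r}=\{u\in P_k:\ R_n^*(u)=O(n^{-a_r})\}$$

*is a linear space. If $m\le k<m+2r$, it equals $P_{m-1}$. If $k\ge m+2r$, then*

$$\dim F_{k,r}\le N_{k-2r}.\tag{2.8}$$

*For any one such $k$, equality holds if and only if $\Omega$ is an ellipsoid, or $k<2m$ and $\hat\Omega$ is an ellipsoid. In particular, for the fast rate $r=m$, equality characterizes ellipsoids.*

**Proof.** By Lemma 2,

$$F_{k,r}=\{u\in P_k:\ T_u\in H^{r-m}(R^d)\},$$

which is a linear space. Put $j=k-2r$. If $u\in F_{k,r}$ and $T_u$ annihilates $P_j$, then $\langle T_u,\Delta^ru\rangle=0$, and Lemma 3 gives $u\in P_{m-1}$. This settles the case $j<m$. For $j\ge m$ it shows that

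$$F_{k,r}/P_{m-1}\longrightarrow(P_j/P_{m-1})^*,\qquad u\longmapsto T_u|_{P_j},\tag{2.9}$$

is injective, which proves (2.8).

*Equality forces a Rodrigues formula.* Suppose that (2.9) is onto. For each multi-index $\beta$ with $|\beta|=j$, choose $u_\beta\in F_{k,r}$ such that $T_\beta=T_{u_\beta}$ satisfies

$$\langle T_\beta,p\rangle=\partial^\beta p,\qquad p\in P_j .$$

Let $|\alpha|=|\alpha'|=r$ and $\alpha+\beta=\alpha'+\beta'$. The polynomial

$$w=\partial^\alpha u_\beta-\partial^{\alpha'}u_{\beta'}$$

has degree at most $k-r=j+r$. By Lemma 1(b), $T_w=\partial^\alpha T_\beta-\partial^{\alpha'}T_{\beta'}$. Therefore

$$\langle T_w,w\rangle=(-1)^r\big(\partial^{\alpha+\beta}w-\partial^{\alpha'+\beta'}w\big)=0,$$

and Lemma 1(a) gives $\partial^\alpha T_\beta=\partial^{\alpha'}T_{\beta'}$.

Write $e_a$ for the unit multi-indices. Take $\alpha=(r-1)e_1+e_b$ and $\alpha'=(r-1)e_1+e_a$. Since $\partial_1^{r-1}$ is injective on compactly supported distributions,

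$$\partial_bT_{\gamma+e_a}=\partial_aT_{\gamma+e_b},\qquad|\gamma|=j-1.\tag{2.10}$$

So for each $\gamma$ there is a distribution $T_\gamma$ with $\partial_aT_\gamma=T_{\gamma+e_a}$ for all $a$. Because $d\ge2$, it is constant outside a ball, and we choose it to have compact support. The $T_\gamma$ satisfy the relations (2.10) one order lower, since the difference of the two sides has zero gradient and compact support. After $j$ steps we obtain a compactly supported $G\ne0$ with

$$T_\beta=\partial^\beta G\qquad\text{for all }|\beta|=j.\tag{2.11}$$

*The formula determines the region.* Put $\ell=j+r-m\ge1$. Since $T_\beta\in H^{r-m}$, taking Fourier transforms in (2.11) shows that $G\in H^\ell(R^d)$.

Let $Z=E_m*G$. Inside $\Omega$ we have $\partial^\beta Z=E_m*T_\beta\in P_k$ for all $|\beta|=j$. By connectedness, $Z$ agrees there with some $Z_0\in P_{k+j}$. Hence $G$ agrees there with

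$$\Phi=(-\Delta)^mZ_0\in P_{k+j-2m}=P_{2\ell}.$$

On each component of the complement, (2.11) makes $G$ a polynomial of degree less than $j$. On the unbounded component, $G=0$.

Let $U$ be a cavity. The function $Z-Z_0$ is in $H^{\ell+2m}_{loc}$ and vanishes on $\Omega$, so its restriction lies in $H_0^{\ell+2m}(U)$. In $U$, the function $(-\Delta)^m(Z-Z_0)=G-\Phi$ is a polynomial of degree less than $2(\ell+m)$. Thus $\Delta^{\ell+2m}(Z-Z_0)=0$ there. Uniqueness for the Dirichlet problem gives $Z=Z_0$, and so $G=\Phi$, in $U$.

We have shown that $G=\Phi1_{\hat\Omega}$. Since $0\ne G\in H^\ell$, the polynomial $\Phi$ is nonzero and vanishes to order $\ell$ on $\partial\hat\Omega$. By Lemma 4(a), $\hat\Omega$ is an ellipsoid and $\Phi$ has degree exactly $2\ell$. If there is a cavity, then $2\ell<j$, which is the same as $k<2m$.

*Ellipsoids give equality.* Let $\hat\Omega=\{Q\ge0\}$ be an ellipsoid. For $m\le|\beta|\le j$ put

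$$S_\beta=\partial^\beta\big(Q^{|\beta|+r-m}\,1_{\hat\Omega}\big).\tag{2.12}$$

This distribution lies in $H^{r-m}$ and annihilates $P_{m-1}$. By Lemma 4(b), its potential agrees on $\hat\Omega$ with a polynomial of degree at most $|\beta|+2r\le k$. If $k<2m$, then $\Delta^m$ annihilates this polynomial, so $S_\beta$ is supported on $\partial\hat\Omega$. In both cases of the theorem, therefore, $S_\beta\in\mathcal T$, and its potential belongs to $F_{k,r}$.

For $|\beta'|\le|\beta|$, the moment $\langle S_\beta,x^{\beta'}\rangle$ is nonzero exactly when $\beta'=\beta$. So these $N_j-M$ distributions are independent. Their potentials, together with $P_{m-1}$, give equality in (2.8). ∎

**Remark.** On an ellipsoid, $F_{k,r}$ is strictly larger than $F_{k-1,r}$ for $k\ge m+2r$. The bound for polynomials in Theorem 1 is therefore attained in every degree.

For example, let $m=d=2$ and let $\Omega$ be the unit disc. Up to additive and multiplicative constants, the potentials of $\Delta((1-|x|^2)^r1_\Omega)$ for $r=0,1,2$ are as follows.

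| $u$ | exact order of $R_n^*(u)$ |
|---|---|
| $\lvert x\rvert^2$ | $n^{-5/7}$ |
| $4\lvert x\rvert^2-\lvert x\rvert^4$ | $n^{-7/9}$ |
| $18\lvert x\rvert^2-9\lvert x\rvert^4+2\lvert x\rvert^6$ | $n^{-4/5}$ |

We now measure how far other regions fall short. Write $F_k=F_{k,m}$. Let $D$ be the least degree of a nonzero polynomial vanishing on $\partial\Omega$, with $D=\infty$ if there is none. By Lemma 4(a), $D=2$ for ellipsoids and $D\ge3$ for all other regions.

**Theorem 3.** *Let $\Omega$ be any region and $k\ge m$.*

*(a) If $D<\infty$, then*

$$N_{k-mD}-N_{k-2mD}\le N_k-\dim F_k\le N_k-N_{k-2mD}-M.$$

*Thus the codimension of $F_k$, divided by $k^{d-1}/(d-1)!$, has all its limit points in $[mD,2mD]$. Ellipsoids attain $mD$. For convex polytopes the right inequality is an equality.*

*(b) If $D=\infty$, then $\dim F_k-M\le(N_k-M)/(m+1)$.*

**Proof.** (a) The common real zeros of polynomials without a common factor form a set of dimension at most $d-2$, which has surface measure zero. Hence the greatest common divisor $\phi$ of the polynomials vanishing on $\partial\Omega$ also vanishes there. It has degree $D$ and is square free, so $\nabla\phi\ne0$ almost everywhere on $\partial\Omega$. By induction on $i$, a polynomial $u$ vanishes to order $i$ on $\partial\Omega$ if and only if $\phi^i$ divides $u$. This is also equivalent to $u1_\Omega\in H^i(R^d)$.

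If $\phi^m$ divides $u$, then $(-\Delta)^m(u1_\Omega)$ belongs to $\mathcal T$ and has potential $u1_\Omega$. It is therefore $T_u$, and it lies in $L_2$ exactly when $u1_\Omega\in H^{2m}$. Hence

$$F_k\cap\phi^mP_{k-mD}=\phi^{2m}P_{k-2mD}.$$

Together with $P_{m-1}\subset F_k$, this gives both inequalities. The assertion for ellipsoids follows from Theorem 2.

Let $\Omega\subset\{x_1\le0\}$ be a convex polytope with a facet in $\{x_1=0\}$, and let $u\in F_k$. The map $p\mapsto\Delta^m(x_1^{2m}p)$ is injective, as the lowest power of $x_1$ shows, so it maps each $P_i$ onto itself. Choose a polynomial $W$ divisible by $x_1^{2m}$ with $\Delta^mW=\Delta^mu$.

Near an interior point of the facet, $u-\tilde u-W1_{\{x_1>0\}}$ is in $H^{2m}$ and is annihilated by $\Delta^m$. It is thus analytic, and since it vanishes for $x_1<0$, it is zero. Analytic continuation gives $\tilde u=u-W$ throughout the exterior. As $J(\tilde u)<\infty$, the polynomial $p=u-W$ belongs to $P_{m-1}$. Then $(u-p)1_\Omega=\tilde u-p\in H^{2m}$. Hence $F_k=P_{m-1}+\phi^{2m}P_{k-2mD}$.

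(b) By Fubini's theorem there is a direction $\omega$ with $\omega\cdot\nu\ne0$ almost everywhere on $\partial\Omega$. It suffices to show that

$$(u_0,\dots,u_m)\longmapsto\sum_{i=0}^m\partial_\omega^iu_i$$

is injective from $(F_k/P_{m-1})^{m+1}$ to $P_k/P_{m-1}$.

We have $T_{u_i}=\rho_i1_\Omega$, where $\rho_i=(-\Delta)^mu_i$. By Lemma 1(b), a nonzero element of the kernel gives $\sum\partial_\omega^i(\rho_i1_\Omega)=0$ with some $\rho_i\ne0$. Let $q$ be the largest such index; clearly $q\ge1$. Integrating $q-1$ times in the direction $\omega$, starting from $-\infty$, shows that $\partial_\omega(\rho_q1_\Omega)$ is a locally bounded function. By the divergence theorem, its singular part is the surface measure with density $-\rho_q\,\omega\cdot\nu$. Hence $\rho_q$ vanishes on $\partial\Omega$, contrary to $D=\infty$. ∎

**Remark.** Take $m=d=2$ and a square, as in Wahba's numerical example. By Theorem 3(a), the first nonlinear polynomial with the fast rate has degree $16$. On an ellipse it has degree $6$. We do not know whether the factor $1/(m+1)$ in (b) is best possible.

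We turn to analytic functions. We use the following theorem of Morrey (1966, sections 6.7 and 6.8). Consider $N$ nonlinear equations of order $2m$ for $N$ functions in a half ball, with $mN$ boundary conditions of lower order on the flat face, all analytic in their arguments. Suppose a solution is $C^\infty$ up to that face, and its linearization is elliptic and satisfies the complementing condition at the origin. Then the solution is analytic up to the face near the origin.

The next lemma is of the type studied by Kinderlehrer, Nirenberg and Spruck (1979), and the method of proof is theirs.

**Lemma 5.** *Let $\Gamma$ be a $C^\infty$ hypersurface through $0$, with normal $e_d$ there. Let $W$ be $C^\infty$ up to $\Gamma$ on the side toward which $e_d$ points. Suppose that $\Delta^mW=\rho$, with $\rho$ analytic in a full neighborhood of $0$. If all derivatives of $W$ of order at most $m$ vanish on $\Gamma$, and $\partial_d^{m+1}W(0)\ne0$, then $\Gamma$ is analytic near $0$.*

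**Proof.** Normalize so that $\partial_d^{m+1}W(0)=1$. For $|\alpha|=m$ put $Z_\alpha=\partial^\alpha W$, and let $\alpha_0=me_d$. For each $\alpha\ne\alpha_0$ choose $a=a(\alpha)<d$ with $\alpha_a>0$, and put $\alpha^+=\alpha-e_a+e_d$. The $Z_\alpha$ vanish on $\Gamma$, and $\partial_dZ_\alpha=\partial_aZ_{\alpha^+}$. Hence

$$\nabla Z_{\alpha_0}(0)=e_d,\qquad\nabla Z_\alpha(0)=0\quad(\alpha\ne\alpha_0).\tag{2.13}$$

Use the coordinates $y=(x_1,\dots,x_{d-1},Z_{\alpha_0}(x))$, in which $\Gamma$ is $y_d=0$. As unknowns take $\psi(y)=x_d$ and $\zeta_\alpha(y)=Z_\alpha(x)$ for $\alpha\ne\alpha_0$. Derivatives in $x$ become

$$\partial_{x_a}=\partial_{y_a}-\frac{\psi_{y_a}}{\psi_{y_d}}\partial_{y_d}\quad(a<d),\qquad\partial_{x_d}=\frac1{\psi_{y_d}}\partial_{y_d}.$$

The unknowns satisfy the equations $\Delta_x^mZ_\alpha=\partial^\alpha\rho$ for all $|\alpha|=m$. On $y_d=0$ they satisfy, for $0\le i<m$,

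$$\partial_{x_d}^i\big(\partial_{x_d}Z_\alpha-\partial_{x_{a(\alpha)}}Z_{\alpha^+}\big)=0\qquad(\alpha\ne\alpha_0),\tag{2.14}$$

$$\sum_{a<d}\partial_{y_a}^{m-i}\zeta_{(m-i)e_a+ie_d}=0.\tag{2.15}$$

Condition (2.15) holds because each $\zeta_\alpha$ vanishes on the face. There are $m$ boundary conditions per unknown, and all the equations are analytic in their arguments.

Denote variations by dots. For $|\gamma|\ge1$, (2.13) shows that the highest order part of the linearization of $\partial_x^\gamma Z_\alpha$ at the origin is $\partial_y^\gamma Y_\alpha$, where $Y_{\alpha_0}=-\dot\psi$ and $Y_\alpha=\dot\zeta_\alpha$ otherwise. The principal system is thus $\Delta^mY_\alpha=0$, which is elliptic.

To check the complementing condition, take $0\ne\xi\in R^{d-1}$ and a decaying solution $Y_\alpha=e^{\mathrm i\xi\cdot y'}f_\alpha(y_d)$ of the homogeneous principal problem. Each $f_\alpha$ belongs to

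$$\mathcal V=\{p(t)e^{-|\xi|t}:\deg p<m\}.$$

Differentiation is a bijection of $\mathcal V$, and an element of $\mathcal V$ with a zero of order $m$ is zero. So (2.14) gives $f_\alpha'=\mathrm i\xi_{a(\alpha)}f_{\alpha^+}$.

Choose $f\in\mathcal V$ with $f^{(m)}=f_{\alpha_0}$, and write $\alpha=(\alpha',\alpha_d)$. Downward induction on $\alpha_d$ gives $f_\alpha=(\mathrm i\xi)^{\alpha'}f^{(\alpha_d)}$. Now (2.15) becomes

$$\Big(\sum_{a<d}\xi_a^{2(m-i)}\Big)f^{(i)}(0)=0,\qquad0\le i<m.$$

Thus $f=0$, and the complementing condition holds. By Morrey's theorem $\psi$ is analytic, and $\Gamma$ is the graph of $\psi(y',0)$. ∎

**Theorem 4.** *Let $\Omega$ be smooth with connected boundary.*

*(a) If some nonempty open piece of $\partial\Omega$ is nowhere analytic, then*

$$R_n^*(u)\asymp n^{-(2m+1)/(2m+1+d)}$$

*for every $u\notin P_{m-1}$ that is analytic in a neighborhood of $\Omega$.*

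*(b) If $\partial\Omega$ is analytic, then an infinite dimensional space of functions analytic near $\Omega$ has the fast rate.*

**Proof.** (a) By Lemma 2(b), we need only exclude $r(u)\ge1$. Suppose that $r(u)\ge1$, so that $\tilde u\in H^{m+1}_{loc}$. In an exterior collar of $\partial\Omega$ put $W=u-\tilde u$. This function is smooth up to the boundary, its derivatives of order at most $m$ vanish there, and $\Delta^mW=\Delta^mu$. Let $\Gamma$ be the nowhere analytic piece.

Suppose first that all derivatives of $W$ vanish on $\Gamma$. Then so do all derivatives of $\Delta^mu$, and hence $\Delta^mu=0$ near $\Omega$. Near a point of $\Gamma$, the function $u-\tilde u$ is smooth, is annihilated by $\Delta^m$, and vanishes on one side. It is therefore zero there. The collar is connected and $W$ is analytic in it, so $\tilde u=u$ near $\Omega$. This gives $T_u=0$, a contradiction.

So let $\ell\ge m+1$ be the least order of a derivative of $W$ that is nonzero at some point of $\Gamma$. Take that point as origin, with outer normal $e_d$. All lower derivatives vanish along $\Gamma$, so $\partial_d^\ell W(0)\ne0$. Lemma 5, applied to $\partial_d^{\ell-m-1}W$, makes $\Gamma$ analytic near this point. This is again a contradiction.

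(b) Let $\rho$ be any polynomial orthogonal to $P_{m-1}$ in $L_2(\Omega)$. By Lemma 2(a), the restriction $u$ of $E_m*(\rho1_\Omega)$ to $\Omega$ has the fast rate. The Cauchy–Kovalevskaya theorem gives an analytic $W$ near $\partial\Omega$ with $(-\Delta)^mW=\rho$ and zero Cauchy data on $\partial\Omega$. Then $E_m*(\rho1_\Omega)-W1_\Omega$ is annihilated by $\Delta^m$ near $\partial\Omega$, and so is analytic there. Adding $W$ continues $u$ analytically across the boundary. Distinct $\rho$ give distinct $u$. ∎

**Remark.** Regions as in (a) can be arbitrarily close to a ball in the $C^\infty$ topology. Theorem 4 does not decide the case of a boundary that is analytic on a dense open subset but not everywhere.

## References

Cakoni, F., and Vogelius, M. S. (2023). Singularities almost always scatter: regularity results for non-scattering inhomogeneities. Comm. Pure Appl. Math. 76, 4022–4047.

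DiBenedetto, E., and Friedman, A. (1986). Bubble growth in porous media. Indiana Univ. Math. J. 35, 573–606.

Dive, P. (1931). Attraction des ellipsoïdes homogènes et réciproques d'un théorème de Newton. Bull. Soc. Math. France 59, 128–140.

Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. Lecture Notes in Mathematics 571, Springer, 85–100.

Ferrers, N. M. (1877). On the potentials of ellipsoids, ellipsoidal shells, elliptic laminae and elliptic rings of variable densities. Quart. J. Pure Appl. Math. 14, 1–22.

*Geometric Analysis on Spaces of Harmonic Fields* (2027). Chapter 5, Newtonian potentials and ellipsoidal rigidity. arXiv:2612.49808.

Groetsch, C. W. (1984). The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind. Pitman.

Hangelbroek, T. (2018). On a polyharmonic Dirichlet problem and boundary effects in surface spline approximation. SIAM J. Math. Anal. 50. arXiv:1708.09017.

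Johnson, M. J. (1998). A bound on the approximation order of surface splines. Constr. Approx. 14, 429–438.

Johnson, M. J. (2001). The $L_2$-approximation order of surface spline interpolation. Math. Comp. 70, 719–737.

Khavinson, D., and Lundberg, E. (2014). A tale of ellipsoids in potential theory. Notices Amer. Math. Soc. 61, 148–156.

Kinderlehrer, D., Nirenberg, L., and Spruck, J. (1978). Regularity in elliptic free boundary problems I. J. Analyse Math. 34, 86–119.

Kinderlehrer, D., Nirenberg, L., and Spruck, J. (1979). Regularity in elliptic free boundary problems II: equations of higher order. Ann. Scuola Norm. Sup. Pisa (4) 6, 637–683.

Li, Y., Zhang, H., and Lin, Q. (2023). On the saturation effect of kernel ridge regression. International Conference on Learning Representations. arXiv:2405.09362.

Morrey, C. B. (1966). Multiple Integrals in the Calculus of Variations. Springer.

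Rice, J., and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. Ann. Statist. 11, 141–156.

Utreras, F. I. (1988). Convergence rates for multivariate smoothing spline functions. J. Approx. Theory 52, 1–27.

Wahba, G. (1979). Convergence rates of "thin plate" smoothing splines when the data are noisy. University of Wisconsin–Madison, Department of Statistics Technical Report No. 557.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.
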